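# The Price of Many Outputs in Sketched Kernel Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A regularized kernel machine with a convex Lipschitz loss has excess risk $O(n^{-1/2})$, whatever the number $d$ of outputs. For its sketched version, the guarantee of El Ahmad, Laforgue and d'Alché-Buc contains an extra term $\sqrt{d/n}$. We determine how far this term can be reduced. For $d\le n$ and $K$-satisfiable sketches of accuracy $\varepsilon\in[n^{-1/2},n^{-1/4}]$, the worst-case excess risk under the best regularization is of order $\varepsilon+\sqrt{\varepsilon}\,(d/n)^{1/4}$. Our bounds match up to universal constants at every regularization level in $[0,1]$. The lower bound shows that an accurate sketch can make a regularized estimator overfit, even if an oracle tunes the regularization. We then give conditions under which $p$-sparsified sketches avoid any dependence on $d$. These guarantees use the randomness of the sketch and cannot be deduced from $K$-satisfiability.

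## 1 Introduction

Sketching speeds up a kernel machine by restricting its coefficients to the row space of a short matrix $S$. A common way to analyze it is to isolate a deterministic property of $S$, namely $K$-satisfiability (Yang et al., 2017), and to derive risk bounds from this property alone. El Ahmad et al. (2023) carried out this program for Lipschitz losses and vector-valued outputs. For $d$ outputs and an identity output matrix, their Theorem 4 gives an excess risk of order $\delta_n+\sqrt{d/n}$ at best, where $\delta_n\le n^{-1/4}$ is the critical radius of the Gram matrix.

The second term comes from uniform convergence, and it looks like an artifact. Without sketching, stability gives the rate $n^{-1/2}$ for every $d$ (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010). With one output, a sketch costs only its approximation error (Della Vecchia et al., 2024). These two facts suggest that the true rate is $\delta_n+n^{-1/2}$.

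We show that this is false. The true cost of the outputs is the geometric mean of $\sqrt{d/n}$ and the accuracy of the sketch. A subspace of dimension $\sqrt n$ has room to record $n$ bits about the sample, and a convex loss can force the estimator to copy them into its predictions. For $d\le n$, arbitrary bounded kernels and tuned regularization, the rates compare as follows.

| Estimator | Excess risk |
|---|---|
| No sketch (known) | $O(n^{-1/2})$ |
| $K$-satisfiable sketch (El Ahmad et al., 2023) | $O(n^{-1/4}+d^{1/2}n^{-1/2})$ |
| Worst $K$-satisfiable sketch (Corollary 1) | $\Theta(n^{-1/4}+d^{1/4}n^{-3/8})$ |
| $p$-sparsified sketch, fixed $p$, diagonal jitter (Theorem 3) | $O(n^{-1/4})$ |

**Contributions.**

- We construct problems on which a $K$-satisfiable sketch degrades the rate polynomially, for all regularization levels at once (Theorem 2). This is our main result.
- We prove a matching upper bound, which also covers the estimator without a norm constraint (Theorem 1).
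- We prove dimension-free bounds for $p$-sparsified sketches, both when they are dense (Theorem 3) and when they are very sparse (Proposition 1).

**Notation.** We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is the Euclidean, Hilbert or Hilbert–Schmidt norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $\dagger$ denotes the pseudo-inverse. Unless stated otherwise, $\lesssim$ and $\asymp$ hide universal constants. We set $\varepsilon/0=\infty$.

## 2 Sharp Rates for $K$-Satisfiable Sketches

In this section, we fix the setting and establish matching upper and lower bounds.

### 2.1 Sketched Kernel Machines

Let $(x_i,y_i)_{i\le n}$ be i.i.d. copies of $(X,Y)$. Let $k$ be a scalar kernel with separable RKHS $H$ and feature map $\phi$, and let $M\in\mathbb R^{d\times d}$ be positive definite. The RKHS of the decomposable kernel $kM$ consists of the functions $f_W=M^{1/2}W\phi(\cdot)$ with $W:H\to\mathbb R^d$, and $\|f_W\|=\|W\|$. We identify $f_W$ with $W$. We write $\mathcal R(W)=\mathbb E\,\ell(f_W(X),Y)$ for the risk and $\mathcal R_n$ for the empirical risk. Our assumptions are those of El Ahmad et al. (2023), with the constants normalized.

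**Assumption 1.** Each $\ell(\cdot,y)$ is convex and $1$-Lipschitz on $\mathbb R^d$, and $\mathbb E|\ell(0,Y)|<\infty$.

**Assumption 2.** We have $k(x,x)\le1$ for all $x$, and $\|M\|_{\rm op}=1$.

**Assumption 3.** The risk has a global minimizer $W^*$ with $\|W^*\|\le1$.

The excess risk is $\mathcal E(W)=\mathcal R(W)-\mathcal R(W^*)$. The number of outputs enters through
$$\omega=\min\big\{1,\sqrt{\operatorname{Tr}(M)/n}\big\}.$$

**Definition 1 (Sketched estimator).** For $S\in\mathbb R^{s\times n}$, let $V_S\subset H$ be the span of the vectors $\sum_jS_{ij}\phi(x_j)$, $i\in[s]$, and let $P$ be the orthogonal projector onto $V_S$. For $\lambda\ge0$, the sketched estimator $\tilde W_\lambda$ is any minimizer of
$$F(W)=\mathcal R_n(W)+\tfrac\lambda2\|W\|^2\quad\text{subject to}\quad W=WP,\ \ \|W\|\le1 .$$
The *unconstrained* estimator is obtained by dropping the condition $\|W\|\le1$.

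Let $K$ be the scalar Gram matrix, and write $K/n=UDU^\top$ with eigenvalues $\mu_1\ge\dots\ge\mu_n$. The critical radius $\delta_n$ is the least $\delta>0$ with $\frac1n\sum_j\min(\delta^2,\mu_j)\le\delta^4$. Assumption 2 gives $\delta_n\le n^{-1/4}$. Let $d_n$ be the first index $j$ with $\mu_j\le\delta_n^2$, or $n$ if there is none. Split $U=(U_1,U_2)$ and $D=\operatorname{diag}(D_1,D_2)$ after index $d_n$.

**Definition 2 ($K$-satisfiability; Yang et al., 2017).** The matrix $S$ is $K$-satisfiable for $c$ if
$$\|(SU_1)^\top SU_1-I\|_{\rm op}\le\tfrac12\qquad\text{and}\qquad\|SU_2D_2^{1/2}\|_{\rm op}\le c\,\delta_n .$$

Let $\hat\Sigma=\frac1n\sum_i\phi(x_i)\phi(x_i)^\top$. The *accuracy* of a subspace $V$ with projector $P_V$ is $\varepsilon(V)=\|\hat\Sigma^{1/2}(I-P_V)\|_{\rm op}$. We write $\varepsilon_S=\varepsilon(V_S)$, so that
$$n\varepsilon_S^2=\|K-KS^\top(SKS^\top)^\dagger SK\|_{\rm op}.$$
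Accuracy and $K$-satisfiability are nearly equivalent.

**Lemma 1.** *(i) If $S$ is $K$-satisfiable for $c$, then $\varepsilon_S\le\sqrt{1+4c^2}\,\delta_n$.*

*(ii) Let $V\subset\operatorname{span}\{\phi(x_i)\}$ satisfy $25\,\varepsilon(V)^2<\mu_{d_n}$. Then $V=V_S$ for some $S$ with $\dim V$ rows that is $K$-satisfiable for $c=2$.*

### 2.2 Upper Bound

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Let $S$ be any sketch, possibly depending on the data, with $\mathbb E\,\varepsilon_S^2\le\varepsilon^2$. For every $\lambda\ge0$,*
$$\mathbb E\,\mathcal E(\tilde W_\lambda)\le\frac\lambda2+\varepsilon+3\,\omega\,\min\Big\{2,\ \frac{\varepsilon+2n^{-1/2}}{\lambda}\Big\}.$$
*For $\lambda>0$, the unconstrained estimator satisfies the same bound with the minimum replaced by its second argument.*

*Proof sketch.* Projecting a predictor onto $V_S$ increases $F$ by at most $\varepsilon_S^2/(2\lambda)$. Strong convexity then keeps the estimator near the regularized population minimizer. We apply vector contraction at that distance only. ∎

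The last statement removes the need to assume that the estimator has bounded norm, an issue raised in Appendix B of El Ahmad et al. (2023).

### 2.3 Lower Bound

**Theorem 2.** *There are universal constants $c_0,n_0,d_0>0$ with the following property. Let $n\ge n_0$, $M=I_d$, $\lambda_0\in(0,1]$ and $\varepsilon\in(0,n^{-1/4}]$. Suppose that $d\ge d_0$ or $\varepsilon\ge n^{-1/2}$. Then there are a problem satisfying Assumptions 1–3, with a nonnegative loss and $\mathcal R(W^*)=0$, and a sketch $S$ computed from $x_1,\dots,x_n$, such that:*

1. *For every sample, $S$ has $O(\sqrt n+n/d)$ rows, is $K$-satisfiable for $c=2$, and has $\varepsilon_S\le\varepsilon$.*
2. *With probability at least $9/10$, simultaneously for all $\lambda\ge0$ and all minimizers,*
$$\mathcal E(\tilde W_\lambda)\ge\begin{cases}c_0\big(\varepsilon+\omega\min\{1,\varepsilon/\lambda_0\}\big)&\text{if }\lambda\le\lambda_0,\\[2pt] c_0(\varepsilon+\lambda_0)&\text{if }\lambda\ge\lambda_0.\end{cases}$$
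*On the same event, the constrained and unconstrained estimators coincide for all $\lambda>0$.*

*Proof sketch.* Take $d=n$. Feldman (2016) constructed a convex loss for which each sample has a bad direction in $\mathbb R^n$, with zero training loss and large risk. We fold this direction into a $\sqrt n\times\sqrt n$ matrix $\Theta$ of bounded operator norm.

We add two groups of features with eigenvalues of order $\varepsilon^2$, called anchors and links. The sketch imposes that the link weights equal the anchor weights multiplied by $\Theta$, which costs only $\varepsilon$ in accuracy. The loss at the anchors pushes their weights to a multiple of the identity. The loss at the links then copies $\Theta$ to a feature with a large eigenvalue.

A dual certificate shows that the penalty cannot prevent this below the scale $\varepsilon/\lambda$. One further point makes large values of $\lambda$ costly through their bias. ∎

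**Corollary 1.** *Let $M=I_d$, $n\ge n_0$ and $n^{-1/2}\le\varepsilon\le n^{-1/4}$. Take suprema over the problems satisfying Assumptions 1–3 and the sketches that are $K$-satisfiable for $c=2$ with $\varepsilon_S\le\varepsilon$. For all $d\ge1$ and $\lambda\in[0,1]$,*
$$\sup\ \mathbb E\,\mathcal E(\tilde W_\lambda)\asymp\lambda+\varepsilon+\omega\min\{1,\varepsilon/\lambda\}.$$
*Moreover,*
$$\inf_{\lambda\ge0}\ \sup\ \mathbb E\,\mathcal E(\tilde W_\lambda)\ \asymp\ \sup\ \mathbb E\inf_{\lambda\ge0}\mathcal E(\tilde W_\lambda)\ \asymp\ \varepsilon+\sqrt{\varepsilon\,\omega}.$$
*Without the restriction on $\varepsilon_S$, the last rate is $n^{-1/4}+\min(d,n)^{1/4}\,n^{-3/8}$.*

*Proof.* The upper bounds follow from Theorem 1, with $\lambda=\sqrt{\varepsilon\omega}$ for the second display. The lower bounds follow from Theorem 2, with $\lambda_0=\max(\lambda,\varepsilon)$ and $\lambda_0=\sqrt{\varepsilon\omega}$ respectively. For the last claim, Lemma 1 gives $\varepsilon_S\le\sqrt{17}\,n^{-1/4}$. ∎

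Thus the rate does not depend on $d$ while $d\lesssim n\varepsilon^2$, and it grows as $d^{1/4}$ from there up to $d=n$. For $d\ge n$, a $K$-satisfiable sketch with $O(\sqrt n)$ rows can turn the rate $n^{-1/2}$ into $n^{-1/8}$. Cross-validation does not help, because the infimum over $\lambda$ is inside the expectation.

Theorem 2 also limits guarantees stated in terms of the error on the Gram matrix. With one output, a spectral error $n\varepsilon_S^2=O(1)$ preserves the rate $n^{-1/2}$. With $d$ outputs, such a guarantee requires $n\varepsilon_S^2=O(1/\min(d,n))$.

**Remark 1.** The sketch in Theorem 2 depends on the inputs and is designed to be harmful. It can be made a function of $K$ alone (Appendix A.3). The theorem determines what $K$-satisfiability can guarantee. It does not assert that commonly used adaptive sketches overfit.

## 3 Dimension-Free Bounds for $p$-Sparsified Sketches

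A $p$-sparsified sketch has i.i.d. entries $B_{ij}R_{ij}/\sqrt{sp}$, independent of the data. Here $B_{ij}$ is Bernoulli with parameter $p$, and $R_{ij}$ is an independent Rademacher or standard Gaussian variable.

For a dense sketch, the usual stability proof does not apply, since replacing one observation moves $V_S$. We show that the first-order effects of these moves cancel when summed over the sample. We allow a *jitter* $\tau\ge0$, meaning that $SKS^\top$ is replaced by $SKS^\top+\tau I$ in the penalty. The choice $\tau=0$ gives the original estimator.

**Theorem 3.** *Suppose that Assumptions 1–3 hold. Let $S$ be independent of the data, with i.i.d. centered columns and $\mathbb E\|S_{:1}\|^2=1$. Let $n\ge3$, $c\ge1$, $\sqrt{\log(n)/n}\le\delta\le1$, $s\le cn\delta^2$ and $0\le\tau\le n\delta^2$. Suppose that, with probability at least $1-1/n$, the sketch is $K$-satisfiable for $c$ and*
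$$\delta_n\le\delta,\qquad\max_i\|S_{:i}\|^2\le c,\qquad SKS^\top+\tau I\succeq(n\delta^2/c)\,I.\tag{1}$$
*Then the unconstrained estimator with $\lambda=\delta$ and jitter $\tau$ has expected excess risk at most $C\delta$, where $C$ depends only on $c$.*

*Proof sketch.* We resample one observation together with its column of $S$. The mean changes of the sketched feature matrix sum to minus that matrix. The optimality condition gives this sum a favorable sign, and (1) controls the second-order terms. ∎

For fixed $p$, Theorem 5 of El Ahmad et al. (2023) gives $K$-satisfiability once $s\gtrsim\max(d_n/p^2,n\delta_n^2)$, with failure probability exponentially small in $s$. We have $d_n\le n\delta_n^2+1$, and Bernstein's inequality bounds the column norms. Theorem 3 therefore applies with $s=\lceil C_pn\delta^2\rceil$ and $\tau=n\delta^2$ whenever $\mathbb P(\delta_n>\delta)\le1/(4n)$. The choice $\delta=n^{-1/4}$ is valid for every kernel.

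For a Gaussian sketch, no jitter is needed if $\mu_{4s}\gtrsim\delta^2$ holds with the same confidence, as it does under two-sided polynomial decay of the Gram eigenvalues. Indeed, $SKS^\top\succeq(n\mu_{4s}/4)I$ with probability at least $1-e^{-s/8}$ (Davidson and Szarek, 2001).

Very sparse sketches need neither jitter nor conditioning. Their null columns, which El Ahmad et al. (2023) use to save computation, also give stability.

**Proposition 1.** *Suppose that Assumptions 1–3 hold, and let $S$ be $p$-sparsified with $p\le1/(2s)$. For $\lambda=n^{-1/2}$ and every $d$,*
$$\mathbb E\,\mathcal E(\tilde W_\lambda)\lesssim\mathbb E\,\varepsilon_S+n^{-1/2}.$$

**Related works.** Shalev-Shwartz et al. (2010) and Feldman (2016) showed that unregularized empirical risk minimization can fail in high dimension. Carmon et al. (2024) determined its worst-case rate up to logarithms. For vector-valued prediction, Schliserman and Koren (2024) showed that some empirical minimizer can have excess risk $\tilde\Omega(\sqrt{d/n})$. Burla and Livni (2026) made the minimizer unique, with a lower bound $\Omega(1/(\lambda n^{3/2}))$ for $\lambda$-strongly convex losses when $n^{-3/2}\le\lambda\le n^{-1/2}$. Our construction uses Feldman's loss, with codewords indexed by the set of unseen points as in the presentation of Burla and Livni. All these problems are solved by adding a penalty with $\lambda\asymp n^{-1/2}$. In Theorem 2 no penalty helps, although the sketch acts only on the inputs and is shared by all outputs.

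The effect of kernel approximation on regularized solutions was studied by Cortes et al. (2010) and Lacotte and Pilanci (2022), and the localization in Theorem 1 is an argument of this type. A perturbation bound of order $\varepsilon/\lambda$, combined with stability, gives the rate $n^{-1/2}+\sqrt\varepsilon$. This is loose for one output, and Theorem 2 shows that the square root is necessary for $d\ge n$.

## 4 Conclusion

Under $K$-satisfiability, the term $\sqrt{d/n}$ can be reduced to its geometric mean with the accuracy of the sketch, and no further. Random sketches with independent columns can do better. It remains open whether dense Gaussian sketches are dimension-free for every spectrum without jitter.

## A Technical Proofs

**Notation.** Let $\phi_i=\phi(x_i)$, $\ell_i(W)=\ell(f_W(x_i),y_i)$ and $Q=I-P$. Define $\Psi:H\to\mathbb R^n$ by $\Psi h=(\langle h,\phi_i\rangle)_i/\sqrt n$, so that $\Psi\Psi^\top=K/n$ and $\Psi^\top\Psi=\hat\Sigma$. The Lipschitz property and Cauchy–Schwarz give, for every $W$,
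$$\mathcal R_n(WP)\le\mathcal R_n(W)+\|WQ\hat\Sigma^{1/2}\|\le\mathcal R_n(W)+\varepsilon_S\|WQ\|.\tag{2}$$
Since $W^*P$ is feasible, both versions of the estimator satisfy
$$\mathcal R_n(\tilde W_\lambda)\le\mathcal R_n(W^*)+\varepsilon_S+\lambda/2.\tag{3}$$

Let $W_\lambda$ minimize $\mathcal R+\frac\lambda2\|\cdot\|^2$, with $W_0=W^*$. Then $\|W_\lambda\|\le\|W^*\|\le1$. For convex Lipschitz integrands on a separable space, subdifferentiation commutes with expectation (Clarke, 1983, Theorem 2.7.2). Hence there are i.i.d. subgradients
$$G_i\in\partial\ell_i(W_\lambda),\qquad\|G_i\|\le1,\qquad\mathbb E\,G_i=-\lambda W_\lambda.\tag{4}$$

### A.1 Proof of Lemma 1

(i) For $h\in H$, write $\Psi h=U_1a+U_2D_2^{1/2}b$ with $\|b\|\le\|h\|$. Then
$$\|a\|^2\le2\|SU_1a\|^2\le4\|S\Psi h\|^2+4c^2\delta_n^2\|h\|^2,$$
and therefore
$$\|\Psi h\|^2\le4\|S\Psi h\|^2+(1+4c^2)\,\delta_n^2\|h\|^2.\tag{5}$$
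The claim follows because $V_S^\perp=\ker(S\Psi)$.

(ii) Let $T=\Psi P_V\Psi^\dagger$ and $S=O^\top T$, where the columns of $O$ are an orthonormal basis of the range of $T$. We have $T\Psi=\Psi P_V$, and $\Psi$ is injective on $V$. Thus $S$ has $\dim V$ rows and $\ker(S\Psi)=V^\perp$.

For $v$ in the range of $K$, we have $\|Tv-v\|\le\varepsilon(V)\|\Psi^\dagger v\|$. Since $\|\Psi^\dagger U_1\|_{\rm op}=\mu_{d_n}^{-1/2}$, the singular values of $SU_1$ lie in $[4/5,6/5]$. This gives the first condition. If $d_n<n$, then $\|\Psi^\dagger U_2D_2^{1/2}\|_{\rm op}\le1$ gives $\|SU_2D_2^{1/2}\|_{\rm op}\le\delta_n+\varepsilon(V)\le2\delta_n$. If $d_n=n$, the second condition is empty. ∎

### A.2 Proof of Theorem 1

Let $\Delta=\tilde W_\lambda-W_\lambda$, and first suppose $\lambda>0$. By (2) and Pythagoras' theorem,
$$F(\tilde W_\lambda)\le F(W_\lambda P)\le F(W_\lambda)+\varepsilon_S\|W_\lambda Q\|-\tfrac\lambda2\|W_\lambda Q\|^2\le F(W_\lambda)+\frac{\varepsilon_S^2}{2\lambda}.$$
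By (4), $F$ has a subgradient at $W_\lambda$ whose norm $\zeta$ satisfies $\mathbb E\zeta^2\le1/n$. Strong convexity gives $\frac\lambda2\|\Delta\|^2-\zeta\|\Delta\|\le\varepsilon_S^2/(2\lambda)$, so $\|\Delta\|\le(\varepsilon_S+2\zeta)/\lambda$. Hence
$$(\mathbb E\|\Delta\|^2)^{1/2}\le(\varepsilon+2n^{-1/2})/\lambda.$$
For the constrained estimator, we also have $\|\Delta\|\le2$ for all $\lambda\ge0$.

We use the contraction inequality of Maurer (2016) in the form obtained by iterating his one-step lemma. If $\psi_i(w)-\psi_i(w')\le\|v_i(w)-v_i(w')\|$ with $v_i(w)\in\mathbb R^d$, then for any function $\chi$,
$$\mathbb E\sup_w\Big[\sum_i\sigma_i\psi_i(w)+\chi(w)\Big]\le\mathbb E\sup_w\Big[\sqrt2\sum_i\langle\xi_i,v_i(w)\rangle+\chi(w)\Big].$$
Here $\sigma_i\in\{\pm1\}$ and $\xi_i\in\{\pm1\}^d$ are independent and uniform. Together with symmetrization, this gives for $t>0$
$$\mathbb E\sup_{B}\Big[(\mathcal R-\mathcal R_n)(W_\lambda+B)-\frac t2\|B\|^2\Big]\le\frac4t\,\mathbb E\Big\|\frac1n\sum_iM^{1/2}\xi_i\phi_i^\top\Big\|^2\le\frac{4\operatorname{Tr}M}{tn}.$$
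Taking $B=\Delta$ and optimizing over $t$ yields
$$\mathbb E(\mathcal R-\mathcal R_n)(\tilde W_\lambda)\le\sqrt{8\operatorname{Tr}(M)/n}\;(\mathbb E\|\Delta\|^2)^{1/2}.$$
The Lipschitz property also bounds the left side by $2\,\mathbb E\|\Delta\|$. It is thus at most $3\omega(\mathbb E\|\Delta\|^2)^{1/2}$. Adding the expectation of (3) concludes the proof. ∎

### A.3 Proof of Theorem 2

Dividing $\varepsilon$ by $15$, we may assume $\varepsilon\le n^{-1/4}/15$. Leaving some outputs unused, we may assume $d\le n$. We first treat the main case $d\ge\max(d_0,6n\varepsilon^2)$.

**Step 1: the problem.** Set
$$m=\lfloor\min(d/2,\sqrt n)\rfloor,\quad q=\lfloor d/m\rfloor-1,\quad r=\lceil n/(qm)\rceil,\quad J=rq,\quad N=\lfloor qm/16\rfloor.$$
Taking $n_0$ and $d_0$ large makes $m$ as large as we wish, and ensures
$$d/3\le qm\le d-m,\qquad q\le2m,\qquad n\le Jm\le2n,\qquad m\le J,\qquad r\le6n/d.$$
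Let $\alpha=\varepsilon\sqrt m$ and $\beta=\varepsilon\sqrt J$. Since $m\ge\min(d,\sqrt n)/3$, we have $\alpha\le\beta\le1$. Let $b=\lceil\sqrt n\rceil$, $\nu=1/64$, and
$$\rho=\min\Big\{\frac14,\frac{\varepsilon}{2C_1\lambda_0}\Big\},\qquad\sigma=\frac\rho{\sqrt m},$$
where $C_1$ is a universal constant fixed in Step 5.

Split the first $(q+1)m$ coordinates of $u\in\mathbb R^d$ into blocks $u^{(0)},\dots,u^{(q)}\in\mathbb R^m$, and put $u^+=(u^{(1)},\dots,u^{(q)})$. Let $\mathbf e_1,\dots,\mathbf e_m\in\mathbb R^d$ be the coordinate vectors of block $0$. For each $j\in[r]$ and $B\subset[N]$, take a codeword $g_j(B)\in\{\pm1\}^{qm}$, to be chosen in Step 2. For $z\in[N]$, define Feldman's function
$$\varphi_{jz}(w)=\max_{B\ni z}\Big(\frac{\langle g_j(B),w\rangle}{\sqrt{qm}}-\frac\rho{2\sqrt r}\Big)_+.$$

The input space consists of the six families below. Each has total mass $\nu$, spread uniformly over its points. The remaining mass lies on one point with zero feature and zero loss. The vectors $e^{\bullet}$ form an orthonormal basis of $H$. The label of a point is its name, so the loss may depend on the point.

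| Family | Points | Feature | Loss at prediction $u$ |
|---|---|---|---|
| bias | one | $e^{\rm bias}$ | $\lambda_0\lvert u_1-1/2\rvert$ |
| lost | one | $\varepsilon\,e^{\rm lost}$ | $\lvert u_1-\varepsilon/2\rvert$ |
| buffers | $t\in[b]$ | $10\,\varepsilon\sqrt b\,e^{\rm buf}_t$ | $0$ |
| anchors | $a\in[m]$ | $\alpha\,e^{\rm anc}_a$ | $\lVert u-\alpha\sigma\mathbf e_a\rVert$ |
| links | $(j,l)\in[r]\times[q]$ | $\frac12(e^{\rm cell}_j+\beta e^{\rm link}_{jl})$ | $\frac12\lVert\beta u^{(l)}-u^{(0)}\rVert$ |
| tags | $(j,z)\in[r]\times[N]$ | $e^{\rm cell}_j$ | $\frac12\lVert u^{(0)}\rVert+\frac12\varphi_{jz}(u^+)$ |

All features have norm at most $1$. All losses are nonnegative, convex and $1$-Lipschitz. Define $W^*$ by $W^*e^{\rm bias}=W^*e^{\rm lost}=\mathbf e_1/2$ and $W^*e^{\rm anc}_a=\sigma\mathbf e_a$, and by zero on the other basis vectors. It has zero risk and $\|W^*\|^2=\frac12+\rho^2\le1$. Assumptions 1–3 therefore hold.

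**Step 2: a likely event.** Call *cell $j$* the set of links and tags with first index $j$. Let $B_j\subset[N]$ be the set of its tags that are absent from the sample. Cut $g_j(B_j)/\sqrt J$ into blocks $\theta_{j1},\dots,\theta_{jq}\in\mathbb R^m$, and let $\Theta\in\mathbb R^{m\times J}$ have columns $\theta_{jl}$.

Call a sample count *typical* if it lies between $1/2$ and $3/2$ times its mean. Cell $j$ is *good* if:

- the count of each of its links is typical;
- the total count of its tags is typical;
- $\langle g_j(B),g_j(B_j)\rangle\le qm/2$ for all $B\ne B_j$.

A good cell has at most $\frac32\nu n/r\le3qm/128\le N/2$ observed tags. Hence $|B_j|\ge N/2$.

Let $\mathcal G$ be the event that at least half of the cells are good, that every bias, lost, buffer and anchor point has a typical count, and that $\|\Theta\|_{\rm op}\le C_0$.

For the moment, draw all codewords independently and uniformly, independently of the sample. We bound the three ways in which $\mathcal G$ can fail.

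- The counts defining a good cell have mean at least $\nu m/2$. By the Chernoff and Hoeffding bounds, a cell is bad with probability at most $2(2m+1)e^{-\nu m/24}+2^Ne^{-qm/8}\le1/100$. By Markov's inequality, more than half of the cells are bad with probability at most $1/50$.
- The other $O(\sqrt n)$ counts have mean at least $\nu\sqrt n/2$. For large $n_0$, they are all typical except with probability $1/50$.
- Given the sample, $\sqrt J\,\Theta$ has i.i.d. uniform sign entries. Its operator norm is at most $C(\sqrt m+\sqrt J+t)$ except with probability $2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). As $m\le J$, a universal $C_0$ gives $\|\Theta\|_{\rm op}\le C_0$ except with probability $1/50$.

By Fubini's theorem, we can fix the codewords so that $\mathbb P(\mathcal G)\ge9/10$ over the sample.

**Step 3: the sketch.** Outside $\mathcal G$, let the rows of $S$ be the first $\min(n,\operatorname{rank}K+1)$ eigenvectors of $K$. This sketch is $K$-satisfiable for $c=2$ and has $\varepsilon_S=0$.

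From now on we work on $\mathcal G$. The index $j$ ranges over good cells, and we delete the other columns of $\Theta$. Put
$$h_{jl}=e^{\rm link}_{jl}-\sum_a(\theta_{jl})_a\,e^{\rm anc}_a.$$
These vectors and $e^{\rm lost}$ lie in $\operatorname{span}\{\phi_i\}$. Let $V$ be their orthogonal complement within that span.

Any combination $h$ of $e^{\rm lost}$ and the $h_{jl}$ is orthogonal to all the vectors $e^{\rm cell}$. Since the counts are typical,
$$\|\Psi h\|^2\le\frac{3\nu}2\Big[\varepsilon^2\langle h,e^{\rm lost}\rangle^2+\frac{\alpha^2}m\sum_a\langle h,e_a^{\rm anc}\rangle^2+\frac{\beta^2}{4J}\sum_{j,l}\langle h,e^{\rm link}_{jl}\rangle^2\Big]\le\frac{3\nu}2\varepsilon^2\|h\|^2.$$
Thus $\varepsilon(V)^2\le\frac32\nu\varepsilon^2$.

The buffers give $b$ eigenvalues of $\hat\Sigma$ in $[50\nu\varepsilon^2,150\nu\varepsilon^2]$. Hence $\delta_n^4\ge n^{-1/2}\min(\delta_n^2,50\nu\varepsilon^2)$, which implies
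$$\delta_n^2\ge\min\big(n^{-1/2},\ \sqrt{50\nu}\,\varepsilon n^{-1/4}\big)\ge150\nu\varepsilon^2.$$
Now $\mu_{d_n}$ is the largest eigenvalue not exceeding $\delta_n^2$, so $\mu_{d_n}\ge50\nu\varepsilon^2>25\,\varepsilon(V)^2$. Lemma 1(ii) provides a $K$-satisfiable $S$ with $V_S=V$.

On and off $\mathcal G$, the sketch has at most $\dim H+1=O(\sqrt n+n/d)$ rows. This proves the first claim of the theorem.

**Step 4: separation of the problem.** Call the *core* the span of the features of the anchors and good cells. The space $H$ is the orthogonal sum of the core, the bias, lost and buffer directions, and the feature spans of the bad cells. Each feature lies in one piece, and $V$ is a direct sum of subspaces of the pieces. The unconstrained problem therefore separates over the pieces.

On the core, define $W^\circ$ as follows:

- $W^\circ e^{\rm anc}_a=\sigma\mathbf e_a$;
- $W^\circ e^{\rm link}_{jl}$ equals $\sigma\theta_{jl}$ in block $0$ and vanishes elsewhere;
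- $W^\circ e^{\rm cell}_j$ equals $\sigma\theta_{jl}$ in each block $l\in[q]$ and vanishes elsewhere.

Then $W^\circ h_{jl}=0$, so $W^\circ$ is feasible. Also $\|W^\circ\|^2\le3\rho^2$, and the loss of $W^\circ$ vanishes at the anchors and at the links of good cells. Moreover,
$$(W^\circ e_j^{\rm cell})^+=\frac\rho{\sqrt r}\cdot\frac{g_j(B_j)}{\sqrt{qm}}.\tag{6}$$
If the tag $(j,z)$ is observed, then $z\notin B_j$, so the maximum defining $\varphi_{jz}$ excludes $B_j$. Since the cell is good, $\varphi_{jz}$ vanishes at (6). Thus $W^\circ$ has zero training loss on the core.

For every $\lambda\ge0$, the core therefore has a minimizer of norm at most $\|W^\circ\|$. The bias direction has one of norm at most $1/2$, and zero is a minimizer on the remaining pieces. So some unconstrained minimizer has squared norm at most $\frac14+3\rho^2<1$. Every constrained minimizer is then an unconstrained minimizer, and the two estimators coincide for $\lambda>0$.

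**Step 5: the estimator copies the codewords.** Let $W$ be feasible on the core, let $T$ be its contribution to $\mathcal R_n$, and set $\Delta=W-W^\circ$. Let $A\in\mathbb R^{d\times m}$ have columns $A_a=\Delta e^{\rm anc}_a$. Feasibility gives $\Delta e^{\rm link}_{jl}=A\theta_{jl}$. Define the residuals
$$R_j=(\Delta e^{\rm cell}_j)^{(0)},\qquad L_{jl}=\beta\big(\Delta e_j^{\rm cell}+\beta A\theta_{jl}\big)^{(l)}-R_j-\beta(A\theta_{jl})^{(0)}.$$
The loss of $W$ is $\alpha\|A_a\|$ at an anchor, $\|L_{jl}\|/4$ at a link, and at least $\|R_j\|/2$ at a tag. Since the counts are typical,
$$T\ge\frac\nu8\Big[\frac\alpha m\sum_a\|A_a\|+\frac1r\sum_j\|R_j\|+\frac1J\sum_{j,l}\|L_{jl}\|\Big].\tag{7}$$
The definition of $L_{jl}$ can be rewritten as
$$(\Delta e^{\rm cell}_j)^{(l)}=\frac{L_{jl}+R_j}\beta+(A\theta_{jl})^{(0)}-\beta(A\theta_{jl})^{(l)}.\tag{8}$$

Let $\Xi$ be the matrix whose column $(j,l)$ equals $2\theta_{jl}$ in block $0$, equals $-\beta\theta_{jl}$ in block $l$, and vanishes elsewhere. Substituting (8) into $\langle W^\circ,\Delta\rangle$ gives
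$$\langle W^\circ,\Delta\rangle=\sigma\sum_a\langle\mathbf e_a,A_a\rangle+\sigma\langle\Xi\Theta^\top,A\rangle+\frac\sigma\beta\sum_{j,l}\langle\theta_{jl},L_{jl}+R_j\rangle.$$
After grouping columns by $l$, the part of $\Xi$ outside block $0$ is block diagonal, and its blocks are column submatrices of $-\beta\Theta$. Hence $\|\Xi\|_{\rm op}\le3C_0$, and each column of $\Xi\Theta^\top$ has norm at most $3C_0^2$. We also have
$$\sigma=\frac\rho\varepsilon\cdot\frac\alpha m,\qquad\frac\sigma\beta\|\theta_{jl}\|=\frac\rho\varepsilon\cdot\frac1J,\qquad\frac qJ=\frac1r.$$
Comparing with (7), we obtain
$$|\langle W^\circ,\Delta\rangle|\le C_1\frac\rho\varepsilon\,T,\qquad C_1=\frac{8(1+3C_0^2)}\nu.$$
For $\lambda\le\lambda_0$, the choice of $\rho$ now gives
$$T+\frac\lambda2\|W\|^2-\frac\lambda2\|W^\circ\|^2\ \ge\ T+\lambda\langle W^\circ,\Delta\rangle\ \ge\ \frac T2.$$
Every minimizer thus has $T=0$. By (7) and (8), its vector $(We_j^{\rm cell})^+$ equals (6) in every good cell.

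**Step 6: the risk.** As $\mathcal R(W^*)=0$ and the losses are nonnegative, the following contributions to the excess risk add up.

- For every $\lambda$, the estimator predicts $0$ at the lost point, because $e^{\rm lost}\perp V$. This contributes $\nu\varepsilon/2$.
- For $\lambda\le\lambda_0$, an unseen tag of a good cell has loss at least $\rho/(4\sqrt r)$, as seen by taking $B=B_j$ in $\varphi_{jz}$. These tags have total mass at least $\nu/4$. They contribute at least $\nu\rho/(16\sqrt r)\gtrsim\omega\min\{1,\varepsilon/\lambda_0\}$.
- For $\lambda\ge\lambda_0$, let $\hat\nu\le3\nu/2$ be the sample frequency of the bias point. The prediction there has $u_1=\min\{1/2,\hat\nu\lambda_0/\lambda\}\le1/4$. This contributes at least $\nu\lambda_0/4$.

This proves the main case. In the remaining cases, the hypotheses give $\omega\lesssim\varepsilon$. We then keep only the bias, lost and buffer families. Steps 2–4 apply with an empty core, and the first and third contributions suffice. ∎

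*Proof of the claim in Remark 1.* Choose factors $t_x\in[0.99,1]$ so that the nonzero features $t_x\phi(x)$ have distinct norms. Replace $\phi(x)$ by $t_x\phi(x)$, and the loss $\ell_x(u)$ at $x$ by $t_x\ell_x(u/t_x)$. The diagonal of $K$ now identifies the sample. Each loss value is multiplied by $t_x$, and the buffer eigenvalues remain in $[49\nu\varepsilon^2,150\nu\varepsilon^2]$. The proof goes through with $C_1$ doubled.

### A.4 Proof of Theorem 3

In this proof, $\lesssim$ hides constants depending on $c$. To absorb the jitter, replace $H$ by $H\oplus\mathbb R^s$, pad the features with zeros, and set
$$Z(h,t)=\sqrt n\,S\Psi h+\sqrt\tau\,t.$$
Then $ZZ^\top=SKS^\top+\tau I$. The estimator $W$ minimizes $F$ over the operators $\Gamma^\top Z$, with $\Gamma\in\mathbb R^{s\times d}$. Let $P$ now project onto the row space of $Z$, and let $Q=I-P$.

By optimality, some $\Lambda=G+\lambda W\in\partial F(W)$ satisfies $\Lambda Z^\top=0$. Here $G=\frac1n\sum_ig_i\phi_i^\top$ with $\|g_i\|\le1$, so that $\|GB\|\le\|\hat\Sigma^{1/2}B\|_{\rm op}$ for every operator $B$. It follows that
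$$W=-GP/\lambda,\qquad\Lambda=GQ,\qquad\|W\|\le1/\lambda.$$

**Step 1: a likely event.** Let $\Sigma=\mathbb E\hat\Sigma$ and $T=\Sigma+\hat\Sigma$. With probability at least $1-1/n$, we have $\Sigma\preceq2\hat\Sigma+C\frac{\log n}nI$ for a universal $C$ (Rudi et al., 2015, Proposition 8). Let $\mathcal A$ be the intersection of this event with the one in the theorem, so that $\mathbb P(\mathcal A^c)\le2/n$.

On $\mathcal A$, inequality (5) and $\tau\le n\delta^2$ give $\langle v,Tv\rangle\lesssim\|Zv\|^2/n+\delta^2\|v\|^2$ for all $v$. Condition (1) gives $ZZ^\dagger=I$ and $\|Z^\dagger\|_{\rm op}\lesssim1/(\delta\sqrt n)$. Hence
$$\|T^{1/2}Q\|_{\rm op}\lesssim\delta,\qquad\|T^{1/2}Z^\dagger\|_{\rm op}\lesssim n^{-1/2}.$$
Using $\Gamma^\top=-GZ^\dagger/\lambda$, $\Lambda=GQ$ and $s\le cn\delta^2$, we obtain on $\mathcal A$
$$\|\Gamma\|\lesssim\frac1{\delta\sqrt n},\qquad\|T^{1/2}\Lambda^\top\|\lesssim\delta^2,\qquad\|T^{1/2}Z^\dagger\|\lesssim\delta.\tag{9}$$

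**Step 2: resampling.** Draw $i$ uniformly from $[n]$, and replace $(x_i,y_i,S_{:i})$ by an independent copy. Mark the resulting objects with a prime. The primed and unprimed configurations are exchangeable. Set
$$\Delta=W'-W,\qquad E=Z'-Z=S'_{:i}\phi_i'^\top-S_{:i}\phi_i^\top,\qquad\eta^2=\mathbb E\big[1_{\mathcal A\cap\mathcal A'}\|\Delta\|^2\big].$$
For any operator $B$ determined by the unprimed configuration, the bounds on the column norms give $\mathbb E[1_{\mathcal A}\|EB\|^2]\lesssim\mathbb E[1_{\mathcal A}\|T^{1/2}B\|^2]$. By (9),
$$\mathbb E\big[1_{\mathcal A}\|E\Lambda^\top\|^2\big]\lesssim\delta^4,\qquad\mathbb E\big[1_{\mathcal A}\|EZ^\dagger\|^2\big]\lesssim\delta^2.\tag{10}$$
We have $\Delta=(\Gamma'-\Gamma)^\top Z+\Gamma'^\top E$. Strong convexity and $\Lambda Z^\top=0$ therefore imply
$$\frac\lambda2\|\Delta\|^2\le\big[F(W')-F(W)\big]-\langle\Lambda,\Gamma^\top E\rangle-\langle\Lambda,(\Gamma'-\Gamma)^\top E\rangle.\tag{11}$$
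We bound the expectation of each term on $\mathcal A\cap\mathcal A'$.

*First term.* Using exchangeability twice, its expectation equals
$$\mathbb E\big[1_{\mathcal A\cap\mathcal A'}(F(W')-F'(W'))\big]=\frac1n\,\mathbb E\big[1_{\mathcal A\cap\mathcal A'}(\ell_i(W')-\ell_i(W))\big]\le\frac\eta n.$$

*Second term.* Let $Z_\tau(h,t)=\sqrt\tau\,t$. The new column is centered and independent of $x_i'$. Given the unprimed configuration, the mean of $E$ is thus $(Z_\tau-Z)/n$. Since $\Lambda Z^\top=0$ and $G$ vanishes on $\mathbb R^s$,
$$\langle\Lambda,\Gamma^\top(Z_\tau-Z)\rangle=\lambda\tau\|\Gamma\|^2\ge0.$$
Hence $-\mathbb E[1_{\mathcal A}\langle\Lambda,\Gamma^\top E\rangle]\le0$. By (9), (10) and Cauchy–Schwarz, removing the event $\mathcal A\setminus\mathcal A'$ changes this expectation by $\lesssim(\delta\sqrt n)^{-1}\,\delta^2\,n^{-1/2}=\delta/n$.

*Third term.* On $\mathcal A\cap\mathcal A'$, we have $(\Gamma'-\Gamma)^\top=(\Delta-\Gamma'^\top E)Z^\dagger$. Applying (9) to $\Gamma'$ gives
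$$\|\Gamma'-\Gamma\|\lesssim\frac{\|\Delta\|+\|EZ^\dagger\|}{\delta\sqrt n}.$$
By (10) and Cauchy–Schwarz, this term contributes $\lesssim\delta(\eta+\delta)/\sqrt n$.

Since $\lambda=\delta\ge n^{-1/2}$, inequality (11) yields $\eta^2\lesssim\delta\eta+\delta^2$. Thus $\eta\lesssim\delta$.

**Step 3: the risk.** Given $i$, the operator $W'$ has the law of $W$ and is independent of $(x_i,y_i)$. Consequently,
$$\mathbb E(\mathcal R-\mathcal R_n)(W)=\mathbb E[\ell_i(W')-\ell_i(W)]\le\mathbb E\|\Delta\|\le\eta+\frac4n\cdot\frac2\lambda\lesssim\delta.$$
Inequality (3) holds with $\|\hat\Sigma^{1/2}Q\|_{\rm op}$ in place of $\varepsilon_S$. This quantity is $\lesssim\delta$ on $\mathcal A$ and at most $1$ elsewhere. Adding the two bounds concludes the proof. ∎

### A.5 Proof of Proposition 1

Condition on $S$, and let $I$ be the set of its null columns. For $i\in I$, replacing $(x_i,y_i)$ leaves the feasible set unchanged. By strong convexity, it moves $\tilde W_\lambda$ by at most $2/(\lambda n)$. Hence, for $i\in I$,
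$$\mathbb E[\ell_i(\tilde W_\lambda)-\ell_i(W^*)\mid S]\ge\mathbb E[\mathcal E(\tilde W_\lambda)\mid S]-\frac2{\lambda n}.$$
For the other indices, use the centered subgradients $G_i$ at $W^*$ given by (4). Convexity and $\|\tilde W_\lambda-W^*\|\le2$ give
$$\sum_{i\notin I}\big[\ell_i(\tilde W_\lambda)-\ell_i(W^*)\big]\ge-2\Big\|\sum_{i\notin I}G_i\Big\|,$$
and the right side has conditional mean at least $-2\sqrt n$. Combining both bounds with (3),
$$\frac{|I|}n\,\mathbb E[\mathcal E(\tilde W_\lambda)\mid S]\le\mathbb E[\varepsilon_S\mid S]+\frac\lambda2+\frac2{\lambda n}+\frac2{\sqrt n}.$$
The columns are null independently, each with probability $(1-p)^s\ge1/2$. Hoeffding's inequality gives $|I|\ge n/4$ except with probability $e^{-n/8}$. Since $\mathcal E(\tilde W_\lambda)\le2$ always, taking expectations with $\lambda=n^{-1/2}$ concludes the proof. ∎
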